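# Debiased Machine Learning with Many Covariates: Convexity, Monotonicity, and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far shape constraints relieve the curse of dimensionality in debiased machine learning (DML). Every convex function from $[0,1]^d$ to $[0,1]$ lies within $C/K$, in $L^2$, of a sum of $K$-way interactions, where $C$ does not depend on $d$. Consequently, any fixed accuracy is attainable with a sample size polynomial in $d$, without smoothness, Lipschitz, or sparsity conditions. The covariates may follow an unknown linear factor model. For $(\log n)^2\le d\le n$, the minimax rate for a convex regression function is $\log d/\log n$. If the Riesz representer is a difference of bounded convex functions, the minimax rate for a treatment effect is $(\log d/\log n)^2$, and DML attains it. In randomized experiments, the efficiency bound is uniformly attainable if and only if $\log d=o(\log n)$. Under monotonicity, by contrast, the required sample size is exponential in $\sqrt d$.

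## 1 Introduction

Debiased machine learning estimates a parameter $\theta_0$ by combining estimates of a regression function $\gamma_0$ and a Riesz representer $\alpha_0$ (Chernozhukov et al., 2018, 2022). With many covariates, neither function can be learned without structure. A common remedy is to assume that only low order interactions matter (Stone, 1994). Chen, Cheng, and Fang (2026) propose shape constraints as an economically motivated alternative. They show that a constraint $\gamma_0\in\Gamma$ leads to a Riesz regression over differences of elements of $\Gamma$, and they report gains from monotonicity and concavity in simulations with forty covariates.

Their theory does not say how the error depends on the number $d$ of covariates. Known rates for fixed $d$ are discouraging: the $L^2$ rate for convex regression is $n^{-2/(d+4)}$ (Han and Wellner, 2016). Such rates hide constants that depend on $d$, so they cannot decide whether the sample size must grow exponentially. This paper decides the question for both constraints.

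Our first contribution is to show that convexity implies the structure it was meant to replace. In the analysis of variance decomposition of a bounded convex function, the interactions of order above $K$ have total norm at most $C/K$, whatever the dimension.

Our second contribution is the resulting minimax theory. Up to constant powers, and simultaneously for all $d$ and all small $\varepsilon$, the number of observations needed for accuracy $\varepsilon$ is
$$\binom{d+\lceil\varepsilon^{-1}\rceil}{d}\ \text{ for }\gamma_0,\qquad \binom{d+\lceil\varepsilon^{-1/2}\rceil}{d}\ \text{ for }\theta_0 .$$
The second expression uses the constraint induced on $\alpha_0$. Without it, $\theta_0$ is as hard to estimate as $\gamma_0$. When $d\ge\log n$, we determine the minimax risks up to constant factors, and first order DML is optimal. Monotonicity behaves differently: a fixed accuracy requires $e^{c\sqrt d}$ observations.

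Our third contribution concerns root-$n$ inference. With a known propensity score and a convex regression, the efficiency bound is uniformly attainable exactly when $d=n^{o(1)}$.

The closest earlier work is in learning theory. Feldman and Vondrák (2015) bound the squared second differences of maxima of nonnegative linear functions on the Boolean cube. Our Lemma B.2 adapts their argument on two dimensional faces. The additional difficulties here are that gradients are unbounded near the boundary and that each coordinate must be resolved at all scales. For Lipschitz functions under Gaussian or uniform measure, complexity bounds of order $d^{O(1/\varepsilon^2)}$ are known; see Hsu et al. (2021), Bizeul and Klartag (2025), and, for convex Lipschitz functions, Ferreira Pinto et al. (2025). These bounds are not polynomial for our class, which contains $(1-d\min_iz_i)_+$, with Lipschitz constant $d$. We remove the Lipschitz condition, reduce the exponent to $1/\varepsilon$, and prove that this exponent is optimal. Hinrichs, Novak, and Woźniakowski (2011) prove that deterministic algorithms need exponentially many function values to approximate the very class we study. Our results show that random sampling escapes their bound.

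The $\sqrt d$ phenomenon for monotone functions is due to Bshouty and Tamon (1996); see also Blais et al. (2015) and Kunsch (2019). Our monotone result carries it over to treatment effects, using the random construction of Talagrand (1996), and serves mainly as a comparison. Our lower bounds use mixtures over small cells, as in Robins and Ritov (1997) and Robins et al. (2009). The new step is to build the cells without leaving the convex class. Finally, first order DML is optimal given only nuisance error bounds (Jin and Syrgkanis, 2024), but can be improved given more information (Newey and Robins, 2018; McClean et al., 2024; Gu et al., 2026). In our convex model, no improvement in order is possible once $d\ge\log n$.

We use the following notation. An integer $M\ge8$ is fixed throughout. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M$ and never on $d$. The $L^2(Q)$ norm is $\|\cdot\|_Q$, and $\|\cdot\|_1,\|\cdot\|_2$ refer to Lebesgue measure. For integers $d,K\ge1$, let
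$$H(d,K)=\log\binom{d+K}{K}.$$
This function is symmetric, increasing, and subadditive in each argument, and
$$K\log(1+d/K)\le H(d,K)\le K\log\{e(1+d/K)\},\qquad e^{H(d,K)}\ge 1+(d\vee K).\tag{1}$$
In particular, $d\wedge K\lesssim H(d,K)$.

Section 2 describes the model, Section 3 states the results, Section 4 discusses computation, and Section 5 concludes. The appendices contain the proofs.

## 2 The Setup and Examples

We observe $n$ independent copies of $X=(Y,D,Z)\sim P$, where $Y\in[0,1]$, $D\in\{0,1\}$, and $Z\in[0,1]^d$. Define
$$\gamma_0(z)=E[Y\mid D=1,Z=z],\qquad \alpha_0(z)=1/P(D=1\mid Z=z),\qquad\theta_0=E[\gamma_0(Z)].$$
The orthogonal score $\psi(X,\gamma,\alpha)=\gamma(Z)+D\alpha(Z)\{Y-\gamma(Z)\}$ satisfies
$$E[\psi(X,\gamma,\alpha)]-\theta_0=-E[D(\alpha-\alpha_0)(Z)(\gamma-\gamma_0)(Z)].\tag{2}$$

Let $\Gamma^\cup$ and $\Gamma^\uparrow$ be the classes of Borel functions from $[0,1]^d$ to $[0,1]$ that are convex and coordinatewise nondecreasing, respectively. Concavity is covered by replacing $Y$ with $1-Y$. We use two families of covariate laws.

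- $\mathbf Q^{\rm ind}$ consists of the product laws on $[0,1]^d$ whose marginal densities lie in $[1/M,M]$.
- $\mathbf Q^{\rm fac}$ consists of the laws of vectors $a+AU$ that take values in $[0,1]^d$ and have marginal densities at most $Md$. Here $U$ has at most $Md$ independent coordinates, each with a density in $[1/M,M]$ on $[0,1]$.

The *convex model* has $(\Gamma,\mathbf Q)=(\Gamma^\cup,\mathbf Q^{\rm fac})$, and the *monotone model* has $(\Gamma,\mathbf Q)=(\Gamma^\uparrow,\mathbf Q^{\rm ind})$.

**Assumption 2.1.** *(i) $\gamma_0\in\Gamma$; (ii) $\alpha_0\le M$; (iii) $P(Z\in\cdot)\le MQ$ for some unknown $Q\in\mathbf Q$.*

**Assumption 2.2.** *$\alpha_0\in M(\Gamma-\Gamma)$.*

Assumption 2.1(i) requires the shape and the bounds to hold on the whole cube. This is natural for probabilities and shares, but it is a real restriction when $d$ is large. Part (ii) is overlap. Part (iii) allows any correlation matrix. Some condition on the covariates is unavoidable, because every function on the vertices $\{0,1\}^d$ has a convex extension with the same bounds. Assumption 2.2 is a bounded version of the constraint on the Riesz representer derived by Chen, Cheng, and Fang (2026).

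**Example 2.1 (Treatment effects).** Under unconfoundedness, $\theta_0$ is the mean of the treated potential outcome. The average treatment effect is a difference of two such means. Our upper bounds apply to each arm. Our lower bounds apply to the difference, since they set $Y=0$ for the untreated. In the convex model, Assumption 2.2 holds for any log-concave propensity score that is at least $1/M$ on the cube, including logit and probit scores. ∎

**Example 2.2 (Factor models).** Let $Z=a+BF+e$, with up to $d$ common factors $F$ and idiosyncratic terms $e$, all independent. After rescaling, this law belongs to $\mathbf Q^{\rm fac}$ when the density bounds above hold. Neither the loadings nor the factors need be known or identified. ∎

Let $R_\theta(n,d)=\inf_{\hat\theta}\sup_PE|\hat\theta-\theta_0|$, where $P$ ranges over the laws satisfying both assumptions. Let $\bar R_\theta(n,d)$ be the same risk under Assumption 2.1 alone. Let $R_\gamma(n,d)=\inf_{\hat\gamma}\sup_PE\|\hat\gamma-\gamma_0\|_P$, also under Assumption 2.1. Write $n_\theta(\varepsilon,d)$, $\bar n_\theta(\varepsilon,d)$, and $n_\gamma(\varepsilon,d)$ for the smallest sample sizes at which these risks are at most $\varepsilon$.

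## 3 The General Theory

We first obtain an approximation theorem, then use it to construct estimators and determine the minimax rates, and finally turn to efficiency.

### 3.1 Interactions Implied by Shape Constraints

For $Q\in\mathbf Q^{\rm ind}$, write $f=\sum_{S\subset\{1,\dots,d\}}f_S$ for the orthogonal analysis of variance decomposition, in which $f_S$ depends only on the coordinates in $S$. A dyadic box is a product of dyadic subintervals of $[0,1]$. Let $\mathcal B_K$ be the set of dyadic boxes that have at most $K$ sides shorter than one and volume at least $2^{-L}$. Here $L=\lceil C_0H(d,K)\rceil$ for a large constant $C_0$. Let $V_K$ be the span of their indicators.

**Theorem 3.1.** *For all $d,K\ge1$, we have $|\mathcal B_K|\le e^{CH(d,K)}$. Moreover, for every $Q\in\mathbf Q^{\rm ind}$:*

*(i) If $f\in\Gamma^\cup$, then*
$$\sum_S|S|^2\|f_S\|_Q^2\le C\qquad\text{and}\qquad\inf_{v\in V_K}\|f-v\|_Q\le C/K .$$

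*(ii) If $f\in\Gamma^\uparrow$, then $\inf_{v\in V_K}\|f-v\|_Q^2\le C\sqrt d/K$.*

The space $V_K$ depends on neither $f$ nor $Q$, and its dimension is polynomial in $d$ for fixed $K$. The source of part (i) is that a tangent plane of $f$ must stay below one on the whole cube. This gives a single bound on a weighted sum of all $d$ absolute partial derivatives.

### 3.2 Riesz Regression and Minimax Rates

Set $\epsilon_K=1/K$ in the convex model and $\epsilon_K=(\sqrt d/K)^{1/2}$ in the monotone model. The next result turns Theorem 3.1 into one shape constrained sieve that works for all admissible covariate laws.

**Proposition 3.1.** *In either model, there is a finite set $\Gamma_K\subset\Gamma$, depending only on $(d,K,M)$, such that $\log|\Gamma_K|\le e^{CH(d,K)}$ and*
$$\sup_{Q\in\mathbf Q}\ \sup_{f\in\Gamma}\ \min_{f'\in\Gamma_K}\|f-f'\|_Q\le C\epsilon_K .$$

Split the sample into two halves. On each half, compute
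$$\hat\gamma\in\arg\min_{\gamma\in\Gamma_K}\sum_iD_i\{Y_i-\gamma(Z_i)\}^2,\qquad \hat\alpha\in\arg\min_{\alpha\in M(\Gamma_K-\Gamma_K)}\sum_i\{D_i\alpha(Z_i)^2-2\alpha(Z_i)\}.\tag{3}$$
Let $\hat\theta_n$ be the sample mean of $\psi(X_i,\hat\gamma,\hat\alpha)$, where each observation uses the fits from the other half. This is DML with a constrained Riesz regression, for a particular sieve. Define
$$r_{n,d}=\min\Big\{1,\ \frac{\log(2+d/\log n)}{\log n}\Big\}.$$

**Theorem 3.2.** *Consider the convex model.*

*(i) For all $d\ge1$ and $0<\varepsilon\le c$,*
$$\log n_\theta(\varepsilon,d)\asymp H(d,\lceil\varepsilon^{-1/2}\rceil),\qquad \log\bar n_\theta(\varepsilon,d)\asymp\log n_\gamma(\varepsilon,d)\asymp H(d,\lceil\varepsilon^{-1}\rceil).$$

*(ii) For all $n\ge3$ and $d\ge\log n$,*
$$R_\theta(n,d)\asymp r_{n,d}^2,\qquad\bar R_\theta(n,d)\asymp R_\gamma(n,d)\asymp r_{n,d}.$$

*The estimators $\hat\theta_n$ and $\hat\gamma$ attain the upper bounds for a suitable $K$. The lower bounds hold even if $Z$ is known to be uniform and $\gamma_0$ is known to be nonincreasing as well as convex.*

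For $(\log n)^2\le d\le n$, we have $r_{n,d}\asymp\log d/\log n$. Uniformly consistent estimation is therefore possible exactly when $\log d=o(\log n)$. The constraint on the Riesz representer squares the rate. Adding monotonicity to convexity changes only constants.

**Theorem 3.3.** *In the monotone model, for $n\ge3$ and $d\ge C\log n$,*
$$\min\{1,\sqrt d/\log n\}\lesssim R_\theta(n,d)\lesssim\min\{1,\sqrt d\,r_{n,d}\}.$$
*The lower bound holds even if $Z$ is known to be uniform.*

Thus consistency under monotonicity requires $d=o(\log^2n)$, whereas convexity allows $d=n^{o(1)}$. The two sides of Theorem 3.3 can differ by a factor of order $\log\log n$. We do not close this gap.

### 3.3 Asymptotic Normality and Efficiency

In a randomized experiment $\alpha_0$ is known, and root-$n$ estimation is possible in any dimension. The question is whether the covariates can deliver their full variance reduction. Let $V(P)=\mathrm{Var}[\psi(X,\gamma_0,\alpha_0)]$, the bound of Hahn (1998). Call an estimator $\hat\theta$ *uniformly efficient* if the distribution function of $\sqrt n(\hat\theta-\theta_0)/V(P)^{1/2}$ converges to the standard normal one, uniformly over the laws that satisfy Assumption 2.1 and $V(P)\ge1/M$.

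**Theorem 3.4.** *Consider the convex model with $d=d_n$ and known $\alpha_0$. If $\log d_n=o(\log n)$, then $\hat\theta_n$, computed with $\hat\alpha=\alpha_0$ and a suitable $K$, is uniformly efficient. Otherwise no estimator is uniformly efficient, even on the submodel where $\alpha_0=2$ and $Z$ is uniform.*

## 4 Implementation

The sieve $\Gamma_K$ is too large for exhaustive search. When the dominating law $Q$ is a product, quadratic programming suffices.

**Proposition 4.1.** *Suppose that Assumption 2.1(iii) holds with $Q\in\mathbf Q^{\rm ind}$. Minimize the criteria in (3) over functions $\sum_{B\in\mathcal B_K}\beta_B1_B$ with $\sum_B|\beta_B|\le e^{C_1H(d,K)}$, for a large constant $C_1$. Clip $\hat\gamma$ to $[0,1]$ and $\hat\alpha$ to $[0,M]$. The resulting estimators attain the upper bounds in Theorems 3.2 and 3.3 and the efficiency in Theorem 3.4.*

**Remark 4.1.** Enforcing the constraint is not enough by itself. Let $Z$ be uniform, let $D=1$, and let $Y$ be uniform on $\{0,1/8\}$ and independent of $Z$. Set $\ell_i(z)=(4/d)\sum_l(z_l-\frac12)(Z_{il}-\frac12)$. By Hoeffding's inequality, with probability at least $1-n^2e^{-cd}$, we have $\ell_i(Z_i)\ge1/4$ and $\ell_i(Z_j)\le1/8$ for all $i\ne j$. On this event the max-affine function
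$$z\mapsto\max_i\ Y_i\,\frac{(\ell_i(z)-1/8)_+}{\ell_i(Z_i)-1/8}$$
belongs to $\Gamma^\cup$ and fits the data exactly. Yet it vanishes outside a set of volume $ne^{-cd}$, while $\gamma_0=1/16$. A least squares fit over all of $\Gamma^\cup$ can therefore fail until $n$ is exponential in $d$. ∎

## 5 Conclusion

Bounded convexity makes the sample size polynomial in the number of covariates at every fixed accuracy, and monotonicity does not. Under convexity, constraining the Riesz representer squares the minimax rate, and ordinary DML attains that rate. The rates are logarithmic in $n$, so these constraints alone cannot support root-$n$ inference in high dimensional observational studies. They do support efficient inference in experiments. We leave open the $\log\log n$ gap under monotonicity and polynomial time estimation for general factor designs.

## Appendix A: Proofs of Main Results

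We abbreviate $H(d,K)$ to $H$.

**Proof of Theorem 3.1.** A box in $\mathcal B_K$ is determined by its set of short sides (at most $e^H$ choices), their lengths (at most $2^L$), and its position (at most $2^L$). This bounds $|\mathcal B_K|$.

Let $s(x)=x\wedge(1-x)$. Call the intervals $[2^{-m-1},2^{-m}]$, $m\ge1$, and their reflections about $1/2$ *Whitney intervals*. For a dyadic interval $I$, set $\ell(I)=1+\log_2(1/|I|)$. If $I$ contains $0$ or $1$, set $j(I)=0$. Otherwise $I$ lies in a Whitney interval $W$, and we set $j(I)=1+\log_2(|W|/|I|)$. In both cases,
$$\ell(I)-j(I)\le\log_2\{2/s(x)\}\quad\text{for }x\in I.\tag{A.1}$$
Put $\lambda(I)=2^{j(I)/2}$.

For a marginal $Q_i$ of $Q$, let $h_I$ be supported on $I$ and constant on its two halves, with mean zero and norm one in $L^2(Q_i)$. Add the index $\varnothing$, with $h_\varnothing=1$ and $\lambda=\ell=j=0$. The tensor products $h_{\mathbf I}$, for $\mathbf I=(I_1,\dots,I_d)$, form an orthonormal basis of $L^2(Q)$. Write $\hat f(\mathbf I)$ for the coefficients of $f$, and set $\Lambda(\mathbf I)=\sum_i\lambda(I_i)$. Call coordinate $i$ active if $I_i\ne\varnothing$. Finally, define the symmetric kernel
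$$\kappa(x,y)=s_{xy}^{1/2}\,|x-y|^{-3/2}\,1\{|x-y|\le3s_{xy}\},\qquad s_{xy}=s(x)\wedge s(y).$$

*Step 1: convex functions.* Let $f\in\Gamma^\cup$. It is differentiable almost everywhere. At an interior point $x$ of differentiability, set $\omega_i(x)=s(x_i)|\partial_if(x)|$. Moving every coordinate by $s(x_i)$ in the direction of the sign of $\partial_if(x)$ keeps us in the cube. The tangent inequality therefore gives
$$\sum_i\omega_i(x)\le1.\tag{A.2}$$
By Lemma B.1(iii) and Parseval's identity in the other coordinates,
$$\sum_i\sum_{\mathbf I}\lambda(I_i)^2\hat f(\mathbf I)^2\lesssim\int\sum_i\omega_i^2\,dQ\le1.\tag{A.3}$$

Now fix $i\ne l$. Let $x^i$ be $x$ with $x_i$ replaced by $y_i$, and define $x^l$ and $x^{il}$ similarly. Put $\square f=f(x)-f(x^i)-f(x^l)+f(x^{il})$. Apply Lemma B.1(ii) in coordinate $i$ to each Haar coefficient in coordinate $l$. Then apply it in coordinate $l$ to $f(x)-f(x^i)$. This gives
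$$\sum_{\mathbf I}\lambda(I_i)\lambda(I_l)\hat f(\mathbf I)^2\lesssim\int(\square f)^2\,\kappa(x_i,y_i)\kappa(x_l,y_l)\,dx_i\,dy_i\,dx_l\,dy_l\,dQ_{-il},$$
where $Q_{-il}$ is the product of the other marginals.

Bound $(\square f)^2$ by Lemma B.2. The measure is invariant under $x_i\leftrightarrow y_i$ and under $x_l\leftrightarrow y_l$, so each corner contributes as much as the corner $x$. After this reduction, use $dx_i\,dx_l\,dQ_{-il}\le M^2dQ$. By Lemma B.1(i) and the symmetry between $i$ and $l$, the sum over $i\neq l$ is at most a constant times
$$\int\Big[\sum_{i\ne l}\omega_i(x)\omega_l(x)+\sum_i|\partial_if(x)|\int|x_i-y_i|\,\kappa(x_i,y_i)\sum_{l\ne i}\omega_l(x^i)\,dy_i\Big]dQ(x).$$
The bracket is bounded, by (A.2) at $x^i$, Lemma B.1(i), and (A.2) at $x$. Together with (A.3), this proves
$$\sum_{\mathbf I}\Lambda(\mathbf I)^2\hat f(\mathbf I)^2\le C.\tag{A.4}$$
The component $f_S$ collects the terms with active set $S$, and $\Lambda(\mathbf I)\ge|S|$ for those terms. The first claim of part (i) follows.

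*Step 2: monotone functions.* Let $F_i$ be the distribution function of $Q_i$, so that $s\le 2MF_i(1-F_i)$. For nondecreasing $g:[0,1]\to[0,1]$, Lemma B.1(i)(ii) gives
$$\sum_I\lambda(I)\hat g(I)^2\lesssim\iint|g(x)-g(y)|\,\kappa\lesssim\int s\,dg\lesssim\int F_i(1-F_i)\,dg=2\,\mathrm{Cov}_{Q_i}(g,F_i).$$
Hence, for $f\in\Gamma^\uparrow$, independence and the Cauchy–Schwarz inequality yield
$$\sum_{\mathbf I}\Lambda(\mathbf I)\hat f(\mathbf I)^2\lesssim\mathrm{Cov}_Q\Big(f(Z),\sum_iF_i(Z_i)\Big)\le\sqrt d.\tag{A.5}$$

*Step 3: truncation.* The terms with $\Lambda(\mathbf I)>K$ have squared norm at most $C/K^2$ under (A.4), and at most $C\sqrt d/K$ under (A.5). Any other term has $m\le k:=d\wedge K$ active coordinates. By concavity of the logarithm and (1), it satisfies
$$\sum_ij(I_i)\le2m\log_2(K/m)\lesssim k\log(eK/k)\lesssim H.$$

Let $G$ be the set of $x$ such that $\sum_{i\in S}\log_2\{2/s(x_i)\}>C'H$ for some $S$ of size $k$. Since $\int(2/s)^{1/2}dQ_i\le4M$, Markov's inequality gives
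$$Q(G)\le e^H(4M)^k2^{-C'H/2}\le K^{-2}$$
for $C'$ large. By (A.1), every remaining $h_{\mathbf I}$ with $\sum_i\{\ell(I_i)-j(I_i)\}>C'H$ is supported in $G$. By Bessel's inequality, these terms have total squared norm at most $\|f1_G\|_Q^2\le K^{-2}$.

Each term that is left has at most $K$ active coordinates and $\sum_i\ell(I_i)\le L$, provided $C_0$ is large. It is a combination of at most $2^k$ indicators of boxes in $\mathcal B_K$, so it belongs to $V_K$. ∎

**Proof of Proposition 3.1.** Consider the convex model. By adding zero columns to $A$, we may assume that $U$ has $m=Md$ coordinates.

First fix $Q$, the law of $a+AU$. For $f\in\Gamma^\cup$, the map $u\mapsto f(a+Au)$ is convex from $[0,1]^m$ to $[0,1]$. By Theorem 3.1, it lies within $C/K$ of the unit ball of a space of dimension $J\le e^{CH(m,K)}\le e^{CMH}$. That ball is covered by $(3K)^J$ balls of radius $1/K$. So there is a set $\Gamma(Q)\subset\Gamma^\cup$ with at most $(3K)^J$ elements that approximates each $f$ within $C/K$ in $L^2(Q)$.

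Next we discretize the covariate laws. The entries of $(a,A)$ lie in $[-1,1]$, and the quantile functions of the $U_j$ are $M$-Lipschitz. Let $\delta=(dK)^{-2}$ and $\eta=\delta/K$. Partition the parameters into classes within which all entries and all quantile functions agree to within $\eta/(3m)$. The logarithm of the number of classes is at most $(2dK)^C\le e^{C'H}$.

Two laws $Q,Q'$ in the same class have a quantile coupling with $\|Z-Z'\|_\infty\le\eta$. Outside an event of probability $4Md^2\delta$, all coordinates of $Z$ and $Z'$ lie in $[\delta,1-\delta]$. There, (A.2), which also holds for subgradients, gives $|f(Z)-f(Z')|\le\eta/\delta$. Hence
$$E[\{f(Z)-f(Z')\}^2]\lesssim K^{-2}\quad\text{for all }f\in\Gamma.\tag{A.6}$$
It follows that $\|f-f'\|_Q\le\|f-f'\|_{Q'}+C/K$ for all $f,f'\in\Gamma$. Take $\Gamma_K$ to be the union of the sets $\Gamma(Q')$, with one representative $Q'$ from each class.

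In the monotone model, use Theorem 3.1(ii) and classes whose quantile functions agree to within $\eta=1/(dK^2)$. For a nondecreasing $g$ with values in $[0,1]$, the quantile coupling gives
$$E|g(Z_i)-g(Z_i')|=\int|F_i-F_i'|\,dg\le M\eta.$$
Changing one coordinate at a time proves (A.6), and the rest is unchanged. ∎

**Proofs of Theorems 3.2 and 3.3.**

*Step 1: upper bounds.* For either criterion in (3), let $e_f(X)$ be the loss of a candidate $f$ minus that of the true function $f_0$. Then $|e_f|\lesssim1$ and
$$E[e_f]=E[D(f-f_0)^2]\asymp\|f-f_0\|_P^2,\qquad E[e_f^2]\lesssim E[e_f].$$
Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-t}$, the sample mean of every $e_f$ is within $E[e_f]/2+C(t+\log|\Gamma_K|)/n$ of $E[e_f]$. Proposition 3.1 and Assumption 2.1(iii) now give
$$E\|\hat\gamma-\gamma_0\|_P^2\lesssim\epsilon_K^2+e^{CH}/n.$$
Under Assumption 2.2, the same bound holds for $\hat\alpha$. The scores are bounded, so (2) implies
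$$E|\hat\theta_n-\theta_0|\lesssim n^{-1/2}+E[\|\hat\gamma-\gamma_0\|_P\|\hat\alpha-\alpha_0\|_P].$$
Since $K\le e^H$, there is a constant $C_2$ such that
$$R_\theta\lesssim\epsilon_K^2,\qquad\bar R_\theta\vee R_\gamma\lesssim\epsilon_K\qquad\text{whenever }n\ge e^{C_2H(d,K)}.\tag{A.7}$$

*Step 2: a general lower bound.* Let $u_0,\dots,u_N\in\Gamma$. At each point, let $u_{(1)}\ge u_{(2)}$ be the two largest values, let $b=u_{(1)}-u_{(2)}$, and let $J$ be a maximizing index. The *cells* $A_j=\{b>0,J=j\}$ are disjoint. Suppose that each has volume at most $v\le n^{-2}\wedge0.9$. We claim that
$$R_\theta\gtrsim\|b\|_2^2,\qquad \bar R_\theta\wedge R_\gamma\gtrsim\|b\|_1.\tag{A.8}$$

Let $Z$ be uniform, let $Y$ be binary, and set $Y=0$ when $D=0$. With $F_0$ as in Lemma B.3, put $\gamma_*=1/4+F_0/2$ and $\theta_*=\int\gamma_*$. For independent uniform signs $\sigma_j$, define $P_\sigma$ by the regression function and propensity score
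$$\gamma_\sigma=\gamma_*+\sigma_Jb/12,\qquad\pi_\sigma=1/2+\sigma_Jp.$$
We take $p=b/8$ to bound $R_\theta$, and $p=1\{b>0\}/4$ to bound $\bar R_\theta$. Define $\bar P$ by the regression function $\bar\gamma=\gamma_*+pb/6$ and the propensity score $1/2$.

Lemma B.3, with $\chi_j(t)$ equal to $\sigma_jt$, $t^2/4$, or $t/2$, shows that $\gamma_\sigma,\bar\gamma\in\Gamma$. When $p=b/8$, the functions $\chi_j(t)=(1/2+\sigma_jt/8)^{-1}-2$ also satisfy the conditions of that lemma. Therefore
$$1/\pi_\sigma=(2+6F_\chi)-6F_0\in8(\Gamma-\Gamma),$$
and Assumption 2.2 holds.

At each $z$, the averages of $\pi_\sigma$ and $\pi_\sigma\gamma_\sigma$ over $\sigma$ are $1/2$ and $\bar\gamma/2$. Given covariates with no two observations in the same cell, the sample thus has the same conditional law under the mixture $E_\sigma P_\sigma^n$ as under $\bar P^n$. The total variation distance between these two laws is at most $n^2v/2\le1/2$.

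The target under $\bar P$ is $\theta_*+\Delta$, where $\Delta=\int pb/6$. Under the mixture, $E_\sigma|\theta_0(P_\sigma)-\theta_*|\le\sqrt v\le1/n$. An estimator with maximal risk $R$ must therefore satisfy $2R+1/n\ge\Delta/2$. Comparing two constant regression functions gives the usual bound $R\gtrsim n^{-1/2}$. Hence $R\gtrsim\Delta$, which proves the claims for $R_\theta$ and $\bar R_\theta$.

For $R_\gamma$, note that a given cell contains no observation with probability at least $(1-v)^n\gtrsim1$. On that event its sign is independent of the data. So $E_\sigma E|\hat\gamma(z)-\gamma_\sigma(z)|\gtrsim b(z)$ for every $z$, and integration completes (A.8).

By Lemma B.4, we obtain in the convex model
$$R_\theta\gtrsim K^{-2},\qquad\bar R_\theta\wedge R_\gamma\gtrsim K^{-1}\qquad\text{whenever }n\le e^{H(d,K)/8}.\tag{A.9}$$
All regression functions used there are nonincreasing.

*Step 3: Theorem 3.2(i).* Let $K_\varepsilon$ be $\lceil\varepsilon^{-1/2}\rceil$ or $\lceil\varepsilon^{-1}\rceil$, as appropriate, and let $a$ be a large integer constant. Apply (A.7) with $K=aK_\varepsilon$. Apply (A.9) with $K=\lfloor K_\varepsilon/a\rfloor$, which is positive for small $\varepsilon$. By subadditivity, both choices have $H(d,K)\asymp H(d,K_\varepsilon)$.

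*Step 4: Theorem 3.2(ii).* Put $x=d/\log n\ge1$ and $K^*=\log n/\log(2+x)$. If $K\le cK^*$ with $c\le1$, then (1) gives $H\lesssim c\log(e/c)\log n$. So (A.7) applies to $K=\lfloor cK^*\rfloor$ when $c$ is small. If this integer is zero, the upper bounds are trivial.

For the lower bounds, we check that $H\ge8\log n$ when $K\ge CK^*$ and $C\ge32$ is large. If $x$ exceeds a large absolute constant, then $H\ge32K^*\log(1+x/32)\ge8\log n$. Otherwise $K^*\gtrsim d$, and $H\ge d\log(1+CK^*/d)\ge8d\ge8\log n$. Now apply (A.9) with $K=\lceil CK^*\rceil$.

*Step 5: Theorem 3.3.* The upper bound is (A.7) with $K=\lfloor cK^*\rfloor$. For the lower bound, let $k=\lceil\max\{\sqrt d,3\log n,12\}\rceil$. Then $k\le d/4$ and $2^{-k}\le n^{-2}$. Combine Lemma B.5 with (A.8). ∎

**Proof of Theorem 3.4.** Suppose that $\log d=o(\log n)$. Since $H\le K\log(1+d)$, we can let $K\to\infty$ with $H=o(\log n)$. The difference between $\hat\theta_n$ and the sample mean of $\psi(X_i,\gamma_0,\alpha_0)$ is the sample mean of $\{1-D_i\alpha_0(Z_i)\}(\hat\gamma-\gamma_0)(Z_i)$. On each half, these terms are independent and centered given the other half. The difference thus has second moment $O(n^{-1}K^{-2})$, uniformly in $P$. The Berry–Esseen theorem proves the first claim.

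Suppose instead that $\log d\ge a\log n$ along a subsequence, for some $a>0$. By (1), a fixed $K$ eventually has $H\ge12\log n$. Lemma B.4 provides cells of volume at most $n^{-3}$, with $\|b\|_2$ bounded away from zero. Take the propensity score to be $1/2$. Let $P_*$ and $P_\sigma$ have the regression functions $\gamma_*$ and $\gamma_\sigma$ of Step 2. As in that step, the total variation distance between $P_*^n$ and $E_\sigma P_\sigma^n$ tends to zero, and $\theta_0(P_\sigma)-\theta_*=O_p(n^{-3/2})$.

For these laws, $V=2\theta_0-\theta_0^2-\int\gamma_0^2\ge3/8$. Hence
$$V(P_\sigma)=V(P_*)-\|b\|_2^2/144+o_p(1).$$
Pass to a subsequence along which $V(P_*)$ and $\|b\|_2$ converge. For a uniformly efficient estimator, $\sqrt n(\hat\theta-\theta_*)$ would have normal limits with different variances under $P_*^n$ and under the mixture. This contradicts the convergence in total variation. ∎

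**Proof of Proposition 4.1.** Each basis function retained in Step 3 of the proof of Theorem 3.1 is a combination of at most $2^k$ indicators, with coefficients bounded by $(M^k2^L)^{1/2}$. The approximations constructed there are thus feasible when $C_1$ is large.

Both criteria are quadratic in $\beta$, with coefficients given by at most $e^{CH}$ sample means of bounded variables. The expected uniform deviation of either normalized criterion from its mean, over the feasible set, is therefore at most $e^{C'H}/\sqrt n$. The mean squared errors of the minimizers are $O(\epsilon_K^2+e^{C'H}/\sqrt n)$, under Assumption 2.2 in the case of $\hat\alpha$. Clipping cannot increase them. So (A.7) holds with a larger $C_2$, and the remaining arguments are unchanged. ∎

## Appendix B: Supporting Results

**Lemma B.1.** *Use the notation of the proof of Theorem 3.1. Let $g$ be bounded and measurable on $(0,1)$, with coefficients $\hat g(I)$ in $L^2(Q_i)$. Then:*

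*(i) $\int|x-y|\,\kappa(x,y)\,dy\lesssim s(x)$ and $\iint_{x\le t\le y}\kappa(x,y)\,dx\,dy\lesssim s(t)$.*

*(ii) $\sum_I\lambda(I)\hat g(I)^2\lesssim\iint\{g(x)-g(y)\}^2\kappa(x,y)\,dx\,dy$.*

*(iii) If $g$ is locally Lipschitz, then $\sum_I\lambda(I)^2\hat g(I)^2\lesssim\int s^2(g')^2$.*

**Proof.** We have $s_{xy}\le s(t)$ for every $t$ between $x$ and $y$. Both integrals in (i) are therefore at most $2s^{1/2}\int_0^{3s}u^{-1/2}du\lesssim s$, with $s=s(x)$ or $s=s(t)$.

Let $g_I$ be the Lebesgue mean of $g$ on $I$. For $j\ge1$, set $T_j=\sum_{I:j(I)=j}\int_I(g-g_I)^2$. Bessel's inequality gives, for $q\in\{1,2\}$,
$$\sum_I\lambda(I)^q\hat g(I)^2\lesssim\mathrm{Var}_{Q_i}(g)+\sum_{j\ge1}2^{qj/2}T_j.\tag{B.1}$$

For (iii), Poincaré's inequality on each interval gives $T_j\lesssim4^{-j}\int s^2(g')^2$. Hardy's inequality gives $\int\{g-g(1/2)\}^2\le4\int s^2(g')^2$. Insert both bounds into (B.1).

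For (ii), write $\int_I(g-g_I)^2=(2|I|)^{-1}\iint_{I\times I}\{g(x)-g(y)\}^2$. If $x,y$ lie in a Whitney interval $W$, a geometric sum gives
$$\sum_{I\subset W:\ x,y\in I}2^{j(I)/2}|I|^{-1}\lesssim|W|^{1/2}|x-y|^{-3/2}\le\kappa(x,y).$$
This controls the sum in (B.1).

To control the variance, let $a_m$ be the mean of $g$ on $[2^{-m-1},2^{-m}]$. Then
$$2^{-m/2}|a_m-a_1|\le\sum_{l<m}2^{-(m-l)/2}\,2^{-l/2}|a_{l+1}-a_l|.$$
Young's convolution inequality gives $\sum_m2^{-m}(a_m-a_1)^2\lesssim\sum_l2^{-l}(a_{l+1}-a_l)^2$. The same holds on the right half of $(0,1)$, and the two central intervals are adjacent. Hence
$$\mathrm{Var}_{Q_i}(g)\lesssim\sum_{W,W'}|W|^{-1}\iint_{W\times W'}\{g(x)-g(y)\}^2,$$
where the sum is over equal or adjacent Whitney intervals. On each such product, $\kappa\gtrsim|W|^{-1}$. ∎

**Lemma B.2.** *Consider a rectangle with sides of lengths $\delta_i,\delta_l$ parallel to axes $i\ne l$. Let $f$ be convex and differentiable at its corners. For a corner $v$, let $v^i,v^l$ be its neighbors in the two directions. Set $a_i(v)=\delta_i|\partial_if(v)|$ and $a_l(v)=\delta_l|\partial_lf(v)|$. Then the mixed difference satisfies*
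$$(\square f)^2\le4\sum_v\{a_i(v)a_l(v)+a_i(v)a_l(v^i)+a_l(v)a_i(v^l)\}.$$

**Proof.** Subtract a constant so that the smallest corner value is zero, and let $v$ be the opposite corner. Put $t=f(v)$, $p=f(v^i)$, and $q=f(v^l)$. By symmetry, assume $p\ge q$. Then $|\square f|=|t-p-q|$, and the tangent inequality gives
$$p\le a_l(v^i),\qquad q\le a_i(v^l),\qquad t\le a_i(v)+a_l(v),$$
$$t-p\le a_i(v),\qquad t-q\le a_l(v),\qquad p-t\le a_i(v^i).$$
If $t\ge p+q$, then $(\square f)^2\le(t-p)(t-q)\le a_i(v)a_l(v)$.

Otherwise, let $w=(p-t)_+$. We have $0<p+q-t\le\min\{2p,q+w\}$ and
$$pq\le q(t+w)\le p\,a_i(v)+q\,a_l(v)+pw.$$
Therefore
$$(\square f)^2\le2pq+2pw\le2a_i(v)a_l(v^i)+2a_l(v)a_i(v^l)+4a_i(v^i)a_l(v^i).\qquad∎$$

The remaining lemmas use the gap $b$, the index $J$, and the cells defined in Step 2 of the proofs of Theorems 3.2 and 3.3.

**Lemma B.3.** *Let $u_0,\dots,u_N$ take values in $[0,1]$, where $N\ge1$. Let $\chi_j\in C^2[0,1]$ satisfy $\chi_j(0)=0$, $|\chi_j'|\le1$, and $|\chi_j''|\le1$. Define*
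$$F_0=\{3(u_{(1)}+u_{(2)})+b+b^2/2\}/6,\qquad F_\chi=F_0+\chi_J(b)/6.$$
*Then $F_\chi$ takes values in $[0,1]$. It is convex, nondecreasing, or nonincreasing whenever all the $u_j$ are.*

**Proof.** The function $\Theta_j(t)=t+t^2/2+\chi_j(t)$ is convex, vanishes at zero, and has slope in $[0,3]$. So
$$\varphi_j(a,a')=3(a+a')+\Theta_j((a-a')_+)$$
is convex and nondecreasing in both arguments on $[0,1]^2$, with values in $[0,6]$. It suffices to show that $6F_\chi=\max_{j\ne l}\varphi_j(u_j,u_l)$.

For $j=J$, the maximum over $l$ is $\varphi_J(u_{(1)},u_{(2)})=6F_\chi$. For $j\ne J$, we have $\varphi_j(u_j,u_l)\le\varphi_j(u_{(2)},u_{(1)})=3(u_{(1)}+u_{(2)})\le6F_\chi$. ∎

**Lemma B.4.** *For all $d,K\ge1$, there are nonincreasing $u_0,\dots,u_N\in\Gamma^\cup$ such that $\|b\|_1\ge c/K$ and every cell has volume at most $e^{-H(d,K)/4}$.*

**Proof.** We begin with an averaging argument. Let $u_0=0$. Let $u_1,u_2,\dots$ be independent copies of a random function with values in $[0,1]$ that is positive on a set of volume at most $v$. Every cell then has volume at most $v$. Write $m_N=E\int\max_{j\le N}u_j$, and let $b_N$ be the gap of $u_0,\dots,u_N$. Since $b_N=\sum_{j=1}^N(u_j-\max_{l\ne j}u_l)_+$, exchangeability gives
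$$m_N-m_{N-1}=E\|b_N\|_1/N.$$
Suppose that $m_{N_1}\ge2/5$. For $N_0=\lfloor1/(5v)\rfloor$, we have $m_{N_0}\le1/5$. Summing over $N_0<N\le N_1$ shows that, for some $N$ and some realization,
$$\|b_N\|_1\ge\frac{1}{5\{1+\log(5vN_1)\}}.\tag{B.2}$$

*Case $d\ge500K$.* Form $K$ disjoint blocks of $B=\lfloor d/K\rfloor$ coordinates. Draw one index $i_l$ uniformly from each block, and set
$$u(z)=\Big(1-\frac B{8K}\sum_{l=1}^Kz_{i_l}\Big)_+.$$
This function is convex and nonincreasing. It is positive on a set of volume at most $(8K/B)^K/K!\le v:=(8e/B)^K$.

Take $N_1=B^K$. For fixed $z$, with probability at least $1-1/e$, one of the $N_1$ draws selects the smallest coordinate in every block. Each block minimum integrates to $1/(B+1)$, so $m_{N_1}\ge(1-1/e)(7/8)>2/5$. Since $vN_1=(8e)^K$, (B.2) gives $\|b\|_1\gtrsim1/K$. Finally, $B\ge500$ implies $v\le B^{-K/2}$ and $H\le2K\log B$. Thus $v\le e^{-H/4}$.

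*Case $d<500K$.* Let $r=25(1+K/d)^{1/2}$. Draw $y$ uniformly from the cube, and set $u(z)=(1-r^2|z-y|^2/d)_+$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so we may take $v=(5/r)^d\le e^{-H/2}$.

For fixed $z$, the event $\|y-z\|_\infty\le1/(2r)$ has probability at least $(2r)^{-d}$ and implies $u(z)\ge3/4$. Hence $m_{N_1}\ge(1-1/e)(3/4)>2/5$ for $N_1=\lceil(2r)^d\rceil$. By (B.2), $\|b\|_1\gtrsim1/d$.

Now replace each $u_j$, including $u_0$, by
$$\frac15\Big\{r^{-2}u_j(z)+\frac1d\sum_{i=1}^d(2-z_i)^2\Big\}.$$
This function takes values in $[0,1]$. It is a nonincreasing convex quadratic, or the maximum of that quadratic and a nonincreasing affine function. The cells are unchanged and the gap is divided by $5r^2$. So the new gap satisfies $\|b\|_1\gtrsim1/(d+K)\gtrsim1/K$. ∎

**Lemma B.5.** *If $k$ is an integer with $\sqrt d\vee12\le k\le d/4$, there are finitely many $u_j\in\Gamma^\uparrow$ such that $\|b\|_2^2\gtrsim\sqrt d/k$ and every cell has volume at most $2^{-k}$.*

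**Proof.** Draw independent uniform subsets $S_1,\dots,S_N$ of $\{1,\dots,d\}$ of size $k$. Set $u_0=0$ and $u_j(z)=\prod_{i\in S_j}1\{z_i>1/2\}$. The volume bound is immediate, and $b$ is the indicator that exactly one $u_j$ equals one.

If $z$ has $t$ coordinates above $1/2$, then $u_j(z)=1$ with probability $p_t=\binom tk/\binom dk$. Let $t_0=\lceil d/2\rceil$ and $N=\lceil1/p_{t_0}\rceil$. We have $p_{t_0}\le(2/3)^k$, and $1\le p_{t+1}/p_t\le1+4k/d$ for $t\ge t_0$. For $t_0\le t\le t_0+d/k$, it follows that $p_t\le1/2$ and $1\le Np_t\le2e^4$. Hence $E[b(z)]=Np_t(1-p_t)^{N-1}\gtrsim1$ for such $z$.

This range contains at least $d/k$ integers, all within $\sqrt d+1$ of $d/2$. Each has binomial probability at least $c/\sqrt d$. Thus $E\|b\|_2^2\gtrsim\sqrt d/k$, and some realization attains this bound. ∎
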